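\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nm}[1]{\|#1\|_{L^2(\mu)}}
\begin{document}

\begin{center}
{\bf\LARGE The Price of Temperature: Minimax Rates for\\[4pt] Neural Network Experts under Softmax Gating}

\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the experts of a softmax gating mixture of experts can be estimated when they are two-layer networks of unrestricted width, at every temperature from dense to sparse. For Gaussian inputs and sigmoid, tanh or SiLU activations, the minimax error is, up to logarithmic factors,
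\[
n^{-\alpha(\theta)},\qquad \alpha(\theta)=\frac{2}{\pi\theta}\int_0^\theta\arctan(e^{-v})\,dv,
\]
where $\theta$ is an explicit multiple of the temperature times $\log n$. Least squares attains this rate without knowing the router, the temperature or the number of experts, and no strong identifiability condition is needed. Polynomial rates are therefore possible exactly when the temperature is $O(1/\log n)$. For GELU experts the threshold is $1/\sqrt{\log n}$. At a fixed temperature no estimator is uniformly consistent, and experts of width $m$ require $\exp(cm^{2/3})$ samples for constant accuracy. Linear experts, in contrast, have a nearly parametric rate at every small fixed temperature. The threshold $1/\log n$ persists for hierarchical gates and bounded inputs. The rate comes from a Szeg\H{o}-type geometric mean formula, in which the softmax gate enters through the harmonic measure of a strip in the Fourier domain.
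\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} predicts with a weighted average of sub-models, called experts, whose weights are computed from the input by a softmax gate. In current architectures the experts are wide feed-forward networks (FFNs), and the gate is often sparse \cite{shazeer}. The dense-to-sparse gate \cite{nie} divides the routing scores by a temperature, so that it approaches Top-1 routing as the temperature falls. Gates can also be arranged in a tree, which gives the hierarchical MoE (HMoE) \cite{jordan}.

Nguyen, Ho and Rinaldo \cite{nhr} asked how the choice of gate and expert affects the number of samples needed to recover the individual experts. We answer this question for FFN experts of any width, along the whole path from dense to sparse gating.

\textbf{Related works.} The analysis in \cite{nhr}, which builds on \cite{nhr24,temp}, fixes the dimension of the expert parameter and keeps the temperature away from zero. It states polynomial rates for \emph{strongly identifiable} experts. It states slower than polynomial rates for linear experts, and for linear routers with a learnable temperature. These results leave the question open for realistic FFNs. Strong identifiability fails once an expert has a trainable output weight, because the second derivative in that weight vanishes. The two slow rates come from exact symmetries: splitting a linear expert into two with the same average, and rescaling the router together with the temperature. Finally, the constants are not tracked as the width grows or the temperature falls.

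Among later works, Nguyen, Le, Rinaldo and Ho \cite{sparsehelp} give upper bounds for recovering expert functions under dense and Top-$K$ gates. They treat a fixed architecture in the Gaussian mixture model and leave lower bounds open. Ghosh, Nguyen and Rinaldo \cite{ghosh} show that sparsity does not reduce the sample complexity of \emph{prediction}. Rastegar \cite{rastegar} studies the zero-temperature limit of the population risk. Tran et al.\ \cite{tran} prove exact identifiability for finite ReLU experts, without rates. We know of no earlier rate for expert estimation that is uniform in the width or sharp in the temperature.

Our tools have classical sources. The stability bound rests on Hirschman's form of the three-lines theorem \cite{hirschman}, and its sharpness on outer functions, as in Szeg\H{o}'s theorem \cite{szego}. Exponents of this kind are familiar in the recovery of analytic functions \cite{akopyan,demanet}. Reading network weights from complex poles is an idea of Fefferman \cite{fefferman}, and building networks from Fourier transforms follows Barron \cite{barron}.

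\textbf{Problem setting.} We observe $n$ independent copies of $(X,Y)$, where
\[
Y=f_{G_*}(X)+\varepsilon,\qquad X\sim\mu,\qquad \varepsilon\sim\mathcal N(0,\nu)\ \text{independent of }X.
\]
Except in Section~\ref{sec:hmoe}, $\mu=\mathcal N(0,I_d)$. A model $G$ consists of a temperature $\tau>0$, scores $\ell_i(x)=\omega_i^\top x+\beta_i$ and experts $\cE_i$, for $i\in[k]$. Its regression function is
\[
f_G(x)=\sum_{i=1}^k g_i(x)\cE_i(x),\qquad g_i(x)=\frac{\exp(\ell_i(x)/\tau)}{\sum_j\exp(\ell_j(x)/\tau)}.
\]
The experts belong to
\[
\mathcal F=\Big\{x\mapsto\sum_{l=1}^m c_l\,\sigma(a_l^\top x+b_l):\ m\in\mathbb N,\ \|a_l\|\le A,\ \sum_l|c_l|(1+|b_l|)\le M\Big\}.
\]
We call $m$ the width and $\sum_l|c_l|(1+|b_l|)$ the norm of the network. The activation enters our results through its Fourier decay $\Lambda(\xi)=\lambda|\xi|^p$, where
\[
(\lambda,p)=(\pi,1)\ \text{for sigmoid and SiLU},\qquad (\pi/2,1)\ \text{for tanh},\qquad (1/2,2)\ \text{for GELU}.
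\]
Let $Z$ have the hyperbolic secant density $1/\cosh(\pi z)$, and define
\begin{equation}\label{eq:S}
\cS_n(s)=\exp\Big(-\E\min\big\{\Lambda(Z/s),\tfrac12\log n\big\}\Big).
\end{equation}
This is the geometric mean of $\max\{e^{-\Lambda},n^{-1/2}\}$, the larger of the expert spectrum and the noise level, at the random frequency $Z/s$.

\textbf{Contributions.} Table~\ref{tab} lists the main rates.

\emph{1. Dense-to-sparse gating MoE.} Up to logarithmic factors, the minimax error for an expert with effective temperature $t$ is $\cS_n(At)$. This holds for any number $2\le k\le d+1$ of experts, uniformly as $t\to0$. For GELU, the upper and lower bounds differ by an explicit constant factor in $t$.

\emph{2. Softmax gating MoE.} At a fixed temperature, wide FFN experts cannot be estimated from a number of samples polynomial in their width. Linear experts with distinct router vectors have a nearly parametric rate. Once the width is taken into account, the ranking of the two expert classes suggested in \cite{nhr} is thus reversed.

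\emph{3. Hierarchical MoE.} For an unknown tree of gates and bounded inputs, with no relation between $k$ and $d$, the critical temperature is still of order $1/\log n$.

\begin{table}[ht]
\centering
\caption{Expert estimation rates, up to logarithmic factors. FFN experts use sigmoid, tanh or SiLU.}\label{tab}
\begin{tabular}{|l|l|c|l|}
\hline
\bf Experts & \bf Temperature & \bf Rate & \bf Result\\ \hline
FFN & fixed & no uniform consistency & Cor.~\ref{cor:fixed}\\ \hline
FFN & $t=2\lambda\theta/(\pi A\log n)$ & $n^{-\alpha(\theta)}$ & Thm.~\ref{thm:main}\\ \hline
FFN & $t=O(\log\log n/\log^2n)$ & $n^{-1/2}$ & Cor.~\ref{cor:cool}\\ \hline
Linear & below a constant & $n^{-1/2+o(1)}$ & Prop.~\ref{prop:linear}\\ \hline
\end{tabular}
\end{table}

\textbf{Organization.} Section~\ref{sec:dts} contains the main theorem. Section~\ref{sec:fixed} treats a fixed temperature, Section~\ref{sec:hmoe} treats the HMoE, and Section~\ref{sec:disc} discusses the results. The proofs are in the appendices.

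\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $\ii=\sqrt{-1}$, $\sg(z)=1/(1+e^{-z})$ and $\widehat h(\xi)=\int h(u)e^{-\ii\xi u}du$. For a router, $\ell_{ij}=\ell_i-\ell_j$ and $\|\ell\|=\max_i(\|\omega_i\|+|\beta_i|)$. Positive constants $c,C$ may change from line to line. They depend on $d,\nu,\sigma,A,M$ and the constants in the assumptions, but never on $n$, the temperature or the width. We assume throughout that $n$ exceeds such a constant.

\section{Dense-to-sparse Gating MoE}\label{sec:dts}

\textbf{Assumptions.} Let $\kappa_i$ be the distance from $\omega_i$ to the affine hull of $\{\omega_j:j\ne i\}$. The class $\cG$ consists of the models with the following properties.

\emph{(A.1)} $2\le k\le K$, $0<\tau\le\bar\tau$, and $\cE_i\in\mathcal F$ for all $i$.

\emph{(A.2)} $\sum_i\ell_i=0$ and $\min_{i\ne j}\|\omega_i-\omega_j\|=1$. Moreover $\|\omega_i\|,|\beta_i|\le B$ and $\kappa_i\ge\kappa_0$ for all $i$.

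\emph{(A.3)} For $i\ne j$ there is an $x$ with $\|x\|\le2B$, $\ell_i(x)=\ell_j(x)$ and $|\cE_i(x)-\cE_j(x)|\ge\gamma$.

The two equalities in (A.2) remove the translation and scaling symmetries of the gate. The bound on $\kappa_i$ says that the router vectors are affinely independent, which is generic when $k\le d+1$. Assumption (A.3) says that two experts disagree somewhere on the hyperplane that separates them. We fix $K\le d+1$, $B\ge2$, $0<\kappa_0\le K^{-1/2}$ and $0<\gamma\le M/(12K)$, so that $\cG$ contains the examples used in the lower bounds.

The least squares estimator $\widehat G_n$ is any measurable choice in $\cG$ whose residual sum of squares is within $1$ of the infimum over $\cG$. It predicts well at every temperature.

\begin{proposition}\label{prop:reg}
For every $G_*\in\cG$, with probability at least $1-C/n$,
\[
\nm{f_{\widehat G_n}-f_{G_*}}\le(\log n)^Cn^{-1/2}.
\]
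\end{proposition}

The proof is in Appendix~\ref{app:reg}. It remains to pass from the regression function to its components.

\subsection{Router and temperature}

\begin{proposition}\label{prop:gate}
There are $\tau_0,\delta_0,C>0$ with the following property. Let $G,G'\in\cG$ satisfy $\tau\le\tau_0$ and $\nm{f_G-f_{G'}}\le\delta$, where $0<\delta\le\delta_0$. Put
\[
\bar\delta=\delta\,(\log\tfrac1\delta)^C\exp\big(C\tau(\log\tfrac1\delta)^{1/p}\big).
\]
Then $k=k'$ and, after relabeling $G'$,
\[
\|\ell'-\ell\|+|\tau'-\tau|\le C\delta^2+\sqrt\tau\,\bar\delta,\qquad \max_i\nm{(1+\|x\|)(g_i'-g_i)}\le\bar\delta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gate}. When $\tau=O(1/\log n)$, the router and the temperature are therefore estimated at the rate $\sqrt{\tau/n}+1/n$, up to logarithmic factors. The term $1/n$ is the classical rate of threshold models \cite{chan}.

\subsection{Feed-forward experts}

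\textbf{Expert interaction.} The main difficulty is present even when the gate is known. Take two experts with weights $\sg(u/t)$ and $\sg(-u/t)$, where $u$ is the signed distance to their boundary. For \emph{every} function $\phi$,
\begin{equation}\label{eq:kernel}
\sg(u/t)\cdot e^{-u/2t}\phi(u)-\sg(-u/t)\cdot e^{u/2t}\phi(u)=0.
\end{equation}
Adding $e^{-u/2t}\phi$ to one expert and subtracting $e^{u/2t}\phi$ from the other leaves the data distribution unchanged. The rate is determined by how large such a perturbation can be while it stays within $n^{-1/2}$ of networks of bounded norm.

\textbf{Loss function.} The \emph{cell} $\cC_i=\{x:\ell_i(x)\ge\ell_j(x)\text{ for all }j\}$ is the set of inputs that Top-1 routing sends to expert $i$. We measure each expert on its own cell. Given an estimate $G$, let $j(i)$ be the first index that minimizes $\|\omega_j-\omega_i^*\|$, and put
\[
\cL_i(G,G_*)=\nm{(\cE_{j(i)}-\cE_i^*)\one_{\cC_i^*}}.
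\]
The \emph{effective temperature} of expert $i$ is $t_i=\tau/\kappa_i$. It is unchanged when the router and the temperature are rescaled together. The minimax risk is
\[
\cR_n(k,t)=\inf_{\overline G_n}\ \sup\big\{\E_{G_*}\cL_1(\overline G_n,G_*):\ G_*\in\cG\text{ has $k$ experts and }t_1^*=t\big\},
\]
where $\overline G_n$ may output any finite list of router vectors and functions. Set $\bar A=A$ if $p=1$, and $\bar A=\sqrt{A^2+1/2}$ for GELU.

\begin{theorem}\label{thm:main}
\emph{(a)} For every $G_*\in\cG$ and each of its experts $i$,
\[
\E_{G_*}\cL_i(\widehat G_n,G_*)\le(\log n)^C\,\cS_n(\bar At_i^*).
\]
\emph{(b)} Fix a router and a temperature allowed by (A.1) and (A.2). Let $i\ne j$ and $t=\tau/\|\omega_i-\omega_j\|$. There are $G_0,G_1\in\cG$ with this gate, and with experts of width at most $C(\log n)^{3/2}$, such that every estimator satisfies
\[
\max_{a\in\{0,1\}}\E_{G_a}\cL_i(\overline G_n,G_a)\ge c\max\{t,1/\log n\}^C\,\cS_n(At).
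\]
\emph{(c)} For all $2\le k\le K$ and $0<t\le\bar\tau$,
\[
(\log n)^{-C}\,\cS_n(At)\le\cR_n(k,t)\le(\log n)^C\,\cS_n(\bar At).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We describe its consequences.

\emph{(i) The exact exponent.} We have $\mathbb P(|Z|>z)=\frac4\pi\arctan(e^{-\pi z})$. For $p=1$, integrating this tail in \eqref{eq:S} gives
\[
\cR_n(k,t)=n^{-\alpha(\theta)}(\log n)^{O(1)},\qquad \theta=\frac{\pi At\log n}{2\lambda},\qquad \alpha(\theta)=\frac2{\pi\theta}\int_0^\theta\arctan(e^{-v})\,dv.
\]
The exponent decreases strictly from $1/2$ to $0$ and depends on neither $k$ nor $d$. For example, $\alpha(1)\approx0.35$, $\alpha(2)\approx0.25$ and $\alpha(4)\approx0.14$.

\emph{(ii) The error floor.} As $n\to\infty$, $\cS_n(At)$ decreases to a positive limit. The limit is $\exp(-4\lambda\mathsf G/(\pi^2At))$ when $p=1$, where $\mathsf G\approx0.916$ is Catalan's constant. For GELU it is $\exp(-1/(8A^2t^2))$.

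\emph{(iii) Temperature thresholds.} The theorem says how cold the gate must be for each level of accuracy.

\begin{corollary}\label{cor:cool}
Let $t_n\in(0,\bar\tau]$ and $\cR_n=\cR_n(k,t_n)$. Then:
\begin{enumerate}
\item $\cR_n\to0$ if and only if $t_n\to0$;
\item $\cR_n=O(n^{-a})$ for some $a>0$ if and only if $t_n=O((\log n)^{-1/p})$;
\item $\cR_n=n^{-1/2+o(1)}$ if and only if $t_n=o((\log n)^{-1/p})$;
\item $\cR_n\le n^{-1/2}(\log n)^{O(1)}$ if and only if $t_n=O((\log n)^{-1-1/p}\log\log n)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Softmax Gating MoE}\label{sec:fixed}

The standard softmax gate corresponds to a temperature that does not change with $n$.

\subsection{Feed-forward experts}

\begin{corollary}\label{cor:fixed}
Fix a router and a temperature allowed by (A.1) and (A.2). There is an $\epsilon_0>0$ such that the following holds for all large $m$. If an estimator has $\E_{G_*}\cL_1<\epsilon_0$ for every $G_*\in\cG$ with this gate and with experts of width at most $m$, then $n\ge\exp(cm^{2/3})$.
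\end{corollary}

The proof is in Appendix~\ref{app:cor}. The accuracy $\epsilon_0$ does not depend on $m$, all networks have bounded norm, and the estimator may know the gate. By Proposition~\ref{prop:reg}, the sample size needed for prediction in the same models does not grow with $m$ at all.

\subsection{Linear experts}

Take $\sigma=\mathrm{GELU}$. Since $z=\sigma(z)-\sigma(-z)$, the class $\mathcal F$ contains any given bounded set of affine functions once $M$ is large enough. Let $\cG_{\rm lin}\subset\cG$ consist of the models with affine experts.

\begin{proposition}\label{prop:linear}
There is a $\tau_1>0$ such that least squares over $\cG_{\rm lin}$ satisfies $\E_{G_*}\cL_i\le n^{-1/2+o(1)}$, uniformly over $i$ and over $G_*\in\cG_{\rm lin}$ with $\tau^*\le\tau_1$.
\end{proposition}

The proof is in Appendix~\ref{app:linear}. This does not contradict the lower bound for linear experts in \cite{nhr}. That bound uses two experts with the same router vector, which (A.2) excludes.

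\section{Hierarchical Softmax Gating MoE}\label{sec:hmoe}

\textbf{Problem setting.} Now let $\mu$ have a density on $\cX=[-1,1]^d$ that lies between two positive constants. An HMoE is a tree whose leaves carry experts in $\mathcal F$. Each internal node has a softmax gate with affine scores over its two or more children. The weight $g_i$ of a leaf is the product of the gate weights along its path. Its cell $\cC_i\subset\cX$ is the convex set of inputs that reach it under Top-1 routing.

Let $\mathcal H(\tau_n)$ be the class of such models with at most $K$ leaves and a common temperature in $(0,\tau_n]$ that meet three conditions:
\begin{itemize}
\item the scores obey $\|\omega\|,|\beta|\le B$, and the router vectors at each node are at least $1$ apart;
\item every cell has $\mu$-mass at least $\gamma$;
\item the experts are at least $\gamma$ apart in $L^2(\mu)$.
\end{itemize}
The tree is unknown, and $K$ may exceed $d+1$. Flat models are included, with no affine independence. We keep $B\ge2$ and $\gamma\le M/(12K)$, and assume that both halves $\{x_1\ge0\}$ and $\{x_1\le0\}$ have mass at least $\gamma$.

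In the loss $\cL_i$, let $j(i)$ now be the first fitted leaf that maximizes $\mu(\cC_j\cap\cC_i^*)$. Let $\cR_n^H$ be the minimax value of $\E\max_i\cL_i$ over $\mathcal H(\tau_n)$.

\begin{theorem}\label{thm:hmoe}
Let $\sigma$ be sigmoid, tanh or SiLU, and let $0<\tau_n\le\bar\tau$. Then $\cR_n^H=O(n^{-a})$ for some $a>0$ if and only if $\tau_n\log n$ is bounded. Moreover, $\cR_n^H=n^{-1/2+o(1)}$ if and only if $\tau_n\log n\to0$. Least squares over $\mathcal H(\tau_n)$ attains both upper bounds.
\end{theorem}

The proof is in Appendix~\ref{app:hmoe}.

\section{Discussion}\label{sec:disc}

The results have two implications for models whose experts are meant to be interpreted or used separately.

\emph{(i) Expert design.} Expressive experts can approximate the invisible perturbations \eqref{eq:kernel}. Their ability to do so is governed by the Fourier decay of the activation and by the product $At$. Bounding the first-layer weights therefore has the same effect on the exponent as cooling the gate. GELU experts tolerate asymptotically warmer gates than sigmoid, tanh or SiLU experts.

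\emph{(ii) Gating design.} A learnable temperature does not by itself slow expert estimation. For $p=1$, least squares matches a lower bound that holds when the whole gate is known. The value of the temperature is what matters. Prediction is nearly parametric at every temperature, while expert estimation moves from impossible to nearly parametric as the gate cools.

The analysis has limitations. As in \cite{nhr}, the temperature is that of the data-generating model, and we say nothing about training schedules or computation. The powers of $\log n$ depend on $d$. The exponent in Theorem~\ref{thm:main}(c) is the worst case over routers with a given effective temperature. For one particular router, the temperatures in parts (a) and (b) differ by the factor $\min_{j\ne i}\|\omega_i-\omega_j\|/\kappa_i$. This factor equals $1$ when $k=2$, and is below $\sqrt2$ for equidistant router vectors. The exact exponents for GELU and for the HMoE remain open.

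\appendix
\begin{center}\bf\Large Supplement\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Proof overview.} Along suitable lines, the model reduces to one with two experts. The function $\phi$ in \eqref{eq:kernel} then has a Fourier transform that is holomorphic in a strip of width $1/t$. The two expert perturbations give its values on the two edges. Subharmonicity yields the upper bound, and an outer function yields the lower bound. In this appendix, $L=\frac12\log n$.

We use three elementary facts.

\emph{Growth.} For real $a,b$ with $|b|<\pi$, we have $|1+e^{-a-\ii b}|\ge\cos(b/2)$. Also, the Gaussian distribution function has modulus at most $e^{b^2/2}$ at any point $a+\ii b$. Hence every $\cE\in\mathcal F$ extends holomorphically, with
\begin{equation}\label{eq:growth}
|\cE(x)|\le C(1+\|x\|)\times
\begin{cases}
(\lambda-A\|\im x\|)^{-1}, & p=1,\ A\|\im x\|<\lambda,\\
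\exp(A^2\|\im x\|^2/2), & p=2.
\end{cases}
\end{equation}

\emph{Spectrum.} Let $\rho=\sigma^{(r)}$, with $r=1$ for sigmoid and tanh, and $r=2$ for SiLU and GELU. Then $\rho$ is a Schwartz function, and in these four cases $\widehat\rho(\xi)$ equals
\[
\frac{\pi\xi}{\sinh\pi\xi},\qquad \frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad \frac{\pi^2\xi^2\cosh\pi\xi}{\sinh^2\pi\xi},\qquad (1+\xi^2)e^{-\xi^2/2}.
\]
Thus $1/\widehat\rho$ is smooth, and
\begin{equation}\label{eq:spec}
|\partial^q(1/\widehat\rho)(\xi)|\le C(1+|\xi|)^Ce^{\Lambda(\xi)},\qquad q=0,1,2.
\end{equation}

\emph{Altitudes.} Let $v_i$ be the unit vector that points to $\omega_i$ from its projection on the affine hull of the other router vectors. Then
\begin{equation}\label{eq:alt}
(\omega_i-\omega_j)^\top v_i=\kappa_i\quad\text{for all }j\ne i,\qquad \kappa_0\le\kappa_i\le2B.
\end{equation}
Moving along $v_i$ raises score $i$ relative to the others and leaves their differences unchanged.

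\subsection{A stability inequality}

Let $\Sigma=\{\zeta\in\mathbb C:|\im\zeta|\le1/(2t)\}$. Seen from a real point $\xi$, the harmonic measure of $\Sigma$ is the law of $\xi+Z/t\pm\ii/(2t)$, with an independent fair sign. Hirschman's lemma (\cite{hirschman}; see \cite[Ch.~V, Lemma~4.2]{steinweiss}) states that if $F$ is bounded and continuous on $\Sigma$ and holomorphic inside, then
\begin{equation}\label{eq:hir}
\log|F(\xi)|\le\tfrac12\sum_\pm\E\log\big|F(\xi+Z/t\pm\ii/(2t))\big|.
\end{equation}
Let $w\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Its sublevel sets are centered intervals, and $Z$ is symmetric and unimodal. Therefore
\begin{equation}\label{eq:uni}
\E w(\xi+Z/t)\ge\E w(Z/t)\qquad\text{for all }\xi\in\R.
\end{equation}
Put $\|h\|_w^2=\frac1{2\pi}\int|\widehat h|^2e^{2w}$. This norm is invariant under translations of $h$.

\begin{lemma}\label{lem:stab}
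Let $h_1,h_2\in L^1(\R)\cap L^2(\R)$ satisfy $e^{u/2t}h_1=-e^{-u/2t}h_2=:\phi$. Then
\[
\|\phi\|_{L^2(\R)}\le\tfrac12e^{-\E w(Z/t)}\big(\|h_1\|_w+\|h_2\|_w\big).
\]
\end{lemma}

\begin{proof}
For $|y|\le1/(2t)$ we have $|\phi|e^{yu}\le|h_1|+|h_2|$. So $\widehat\phi$ is bounded and continuous on $\Sigma$ and holomorphic inside. It equals $\widehat h_1$ on the lower edge and $-\widehat h_2$ on the upper edge. In \eqref{eq:hir}, write $\log|\widehat h_a|=\log(|\widehat h_a|e^w)-w$. Jensen's inequality and \eqref{eq:uni} give
\[
|\widehat\phi(\xi)|\le e^{-\E w(Z/t)}\cdot\tfrac12\sum_{a=1}^2\E\big[(|\widehat h_a|e^w)(\xi+Z/t)\big].
\]
Take $L^2$ norms in $\xi$, and use Minkowski's inequality and Plancherel's identity.
\end{proof}

\subsection{Proof of part (a)}

We drop the stars, use primes for $\widehat G_n$, and write $t=t_i\ge\tau/(2B)$. By \eqref{eq:growth}, the loss is bounded. If $\tau$ exceeds a fixed constant, then $\cS_n(\bar At)\ge c$ and the claim is trivial. So we may take $\tau$ as small as needed. Since $\cS_n\ge n^{-1/2}$, it suffices to work on the event of Proposition~\ref{prop:reg}.

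\textbf{Step 1 - Replace the fitted gate by the true gate.} By Proposition~\ref{prop:gate}, $k'=k$ and we may label the experts so that $j(i)=i$. Put $D_j=\cE_j'-\cE_j$ and
\[
H=\sum_jg_jD_j=f_{G'}-f_G-\sum_j(g_j'-g_j)\cE_j'.
\]
The same proposition and \eqref{eq:growth} give
\begin{equation}\label{eq:H}
\nm H\le L^Ce^{-L_1},\qquad L_1=L-C\tau L^{1/p}\ge L/2.
\end{equation}
Let $w(\xi)=\min\{\Lambda(\xi/\bar A),L_1\}$. By Markov's inequality for $|Z|$,
\[
\log\frac1{\cS_n(\bar At)}-\E w(Z/t)\le(L-L_1)\,\mathbb P\big(\Lambda(Z/(\bar At))>L/2\big)\le\frac{C\tau L^{1/p}}{tL^{1/p}}\le C.
\]
Hence
\begin{equation}\label{eq:wS}
e^{-L_1}\le e^{-\E w(Z/t)}\le C\cS_n(\bar At).
\end{equation}

\textbf{Step 2 - Reduce to two experts.} Write $x=y+uv_i$ with $y\perp v_i$, and fix $y$. By \eqref{eq:alt}, on this line $g_i=\sg((u-u_0)/t)$ and $g_j=(1-g_i)\pi_j$ for $j\ne i$. Here $u_0$ and the probability vector $(\pi_j)$ depend only on $y$. With $\chi(u)=e^{-u^2/4}$, define
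\[
F_1=\chi D_i,\qquad F_2=\chi\sum_{j\ne i}\pi_jD_j,\qquad F=\chi H=g_iF_1+(1-g_i)F_2.
\]
The functions $h_a=F_a-F$ satisfy $g_ih_1+(1-g_i)h_2=0$. After translation by $u_0$, this is the hypothesis of Lemma~\ref{lem:stab}. On $\cC_i$ we have $g_i\ge1/K$, so $e^{(u-u_0)/t}\ge1/K$ and $|h_1|\le\sqrt K|\phi|$. Since $\|F\|_w\le e^{L_1}\|F\|_2$, the lemma and \eqref{eq:wS} give
\begin{equation}\label{eq:line}
\|F_1\one_{\cC_i}\|_2\le C\cS_n(\bar At)\big(\|F_1\|_w+\|F_2\|_w+e^{L_1}\|F\|_2\big).
\end{equation}

\textbf{Step 3 - Bound the spectra.} In the integral that defines $\widehat F_a(\xi)$, shift the contour to $u-\ii s\operatorname{sign}\xi$. Take $s=\frac\lambda A\frac{|\xi|}{1+|\xi|}$ if $p=1$, and $s=|\xi|/\bar A^2$ if $p=2$. Using \eqref{eq:growth} and $|\chi(u\pm\ii s)|=\chi(u)e^{s^2/4}$, we get in both cases
\[
|\widehat F_a(\xi)|\le C(1+\|y\|)(1+|\xi|)e^{-\Lambda(\xi/\bar A)}.
\]
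Thus $\|F_a\|_w\le C(1+\|y\|)L^{3/2}$. Square \eqref{eq:line} and integrate against the standard Gaussian law of $y$. By \eqref{eq:H}, we obtain $\cL_i\le L^C\cS_n(\bar At)$. \qed

\subsection{An almost invisible perturbation}

\begin{lemma}\label{lem:pert}
Let $0<t\le\bar\tau$. For suitable $c,C$, put $\epsilon=c\max\{t,1/\log n\}^C\le1$. There are univariate networks $e_1,e_2$, with inner weights bounded by $A$, norm at most $1$ and width at most $C(\log n)^{3/2}$, such that
\[
|\sg(u/t)e_1(u)+\sg(-u/t)e_2(u)|\le n^{-1/2}\quad\text{for }|u|\le3\sqrt{\log n},
\]
and $e_1\ge\epsilon\,\cS_n(At)$ on $[0,\epsilon]$.
\end{lemma}

\begin{proof}
Let $w(\xi)=\min\{\Lambda(\xi/A),L\}$ and $S=\cS_n(At)=e^{-\E w(Z/t)}$.

\textbf{Step 1 - An outer function.} Let $U$ be the bounded harmonic function in $\Sigma$ with boundary values $w(|\xi|+t)$ on both edges. It is continuous on $\Sigma$ and even in both coordinates. Let $O$ be the holomorphic function with $|O|=e^{-U}$ that is positive on $\R$. Fix a smooth even probability density $\varrho$ supported in $[-1,1]$, and set
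\[
\Phi(\zeta)=e^{-t^2\zeta^2}\int O(\zeta-ts)\varrho(s)\,ds.
\]
Derivatives of the integral can be moved onto $\varrho$. Hence $\Phi$ extends smoothly to $\Sigma$, and all its derivatives decay rapidly there. Since $|\xi-ts|+t\ge|\xi|$ for $|s|\le1$,
\begin{equation}\label{eq:Phi}
|\partial_\xi^q\Phi(\xi\pm\ii/(2t))|\le Ct^{-q}e^{-t^2\xi^2/2}e^{-w(\xi)},\qquad q=0,1,2.
\end{equation}
Let $\phi$ be the real even function with $\widehat\phi=\Phi$ on $\R$. Put $h_1=e^{-u/2t}\phi$ and $h_2=-e^{u/2t}\phi$. By Cauchy's theorem, these are Schwartz functions with transforms $\Phi(\xi-\ii/(2t))$ and $-\Phi(\xi+\ii/(2t))$. By \eqref{eq:kernel}, $\sg(u/t)h_1+\sg(-u/t)h_2=0$.

On $\R$, \eqref{eq:uni} gives $U\ge\log(1/S)$. For $|\xi|\le2t$,
\[
U(\xi)\le\E w(|Z|/t+3t)\le\log(1/S)+C,
\]
because $w(|Z|/t+3t)-w(Z/t)\le C(1+|Z|)$. Therefore $0<\Phi\le Se^{-t^2\xi^2}$ on $\R$, and $\Phi\ge cS$ on $[-t,t]$. It follows that $\phi(0)\ge ctS$ and $|\phi'|\le CSt^{-2}$. Hence
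\begin{equation}\label{eq:big}
h_1\ge c_1tS\quad\text{on }[0,c_1t^3].
\end{equation}

\textbf{Step 2 - An infinite network.} Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Define real functions $\psi_a$ by $\widehat\psi_a(\xi)=\vartheta(\Lambda(\xi/A)-L)\widehat h_a(\xi)$. Where the cutoff differs from $1$ we have $w\ge L-1$. So \eqref{eq:Phi} gives $\|\psi_a-h_a\|_\infty\le Ct^{-1}e^{-L}$.

Define real Schwartz functions $\varsigma_a$ by $\widehat\varsigma_a(\xi)=(\ii\xi)^rA\widehat\psi_a(A\xi)/\widehat\rho(\xi)$. Integrating by parts $r$ times shows that
\[
\psi_a(u)=\int\varsigma_a(b)\,\sigma(Au-b)\,db.
\]
On the support of $\widehat\varsigma_a$ we have $w(A\xi)=\Lambda(\xi)$, so the factors $e^{\Lambda}$ and $e^{-w}$ in \eqref{eq:spec} and \eqref{eq:Phi} cancel. Thus $\widehat\varsigma_a$ and its first two derivatives are bounded by $Ct^{-2}(1+|\xi|)^Ce^{-A^2t^2\xi^2/2}$. By the Cauchy--Schwarz inequality and Plancherel's identity,
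\[
M_a:=\int(1+|b|)|\varsigma_a(b)|\,db\le C\|(1+b^2)\varsigma_a\|_2\le Ct^{-C}.
\]

\textbf{Step 3 - A finite network.} Let $I=\{z\in\R:|z|\le3A\sqrt{\log n}\}$. The functions $z\mapsto\pm\sigma(z-b)/(1+|b|)$ are holomorphic and bounded by $C\sqrt L$ within distance $1$ of $I$, uniformly in $b$. Cover $I$ by $O(\sqrt L)$ unit intervals centered in $I$. On each interval, the Taylor polynomial of degree $CL$ approximates any average of these functions within $e^{-L}$.

This records $N=O(L^{3/2})$ Taylor coefficients. The coefficient vector of $\psi_a(\cdot/A)/M_a$ is an average of the coefficient vectors of the functions above, so it lies in their convex hull. By Carath\'eodory's theorem it is a convex combination of $N+1$ of them. We obtain networks $\tilde e_a$ of width $N+1$ and norm at most $\Gamma:=Ct^{-C}$, with
\[
|\tilde e_a(u)-h_a(u)|\le\Gamma n^{-1/2}\qquad\text{for }|u|\le3\sqrt{\log n}.
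\]

\textbf{Step 4 - Conclusion.} If $t\ge(\log n)^{-2}$ and $c_1tS\ge2\Gamma n^{-1/2}$, then $e_a=\tilde e_a/\Gamma$ works, by \eqref{eq:big}. Otherwise take the constants $e_1=e_2=n^{-1/2}/3$. They have norm at most $1$, because $\sigma(1)\ge2/3$. They work if $c_1tS<2\Gamma n^{-1/2}$, since then $n^{-1/2}\ge ct^CS$. They also work if $t<(\log n)^{-2}$, since then
\[
\log(\sqrt n\,S)\le L\,\mathbb P\big(\Lambda(Z/(At))<L\big)\le CtL^{1+1/p}\le C.\qedhere
\]
\end{proof}

\subsection{Proof of parts (b) and (c)}

Relabel so that $(i,j)=(1,2)$, and put $u(x)=\ell_{12}(x)/\|\omega_1-\omega_2\|$. Let $G_0$ have the constant experts $\cE_l=2l\gamma$, whose norms are at most $6K\gamma\le M/2$. Obtain $G_1$ by adding $c_0e_a(u(x))$ to expert $a$, for $a=1,2$. Every hyperplane $\{\ell_{lm}=0\}$ meets the ball of radius $2B$. Hence both models lie in $\cG$ when $c_0$ is a small constant. We have
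\[
f_{G_1}-f_{G_0}=c_0(g_1+g_2)\big[\sg(u/t)e_1(u)+\sg(-u/t)e_2(u)\big].
\]
Lemma~\ref{lem:pert}, the bound $|e_a(u)|\le C(1+|u|)$ and the Gaussian tail give $\nm{f_{G_1}-f_{G_0}}^2\le Cc_0^2/n$. The Kullback--Leibler divergence between the two samples is thus at most $Cc_0^2/\nu$. For small $c_0$, their total variation distance is at most $1/2$.

By \eqref{eq:alt}, there is a point of bounded norm at which $\ell_1=\ell_2$ and all other scores are lower by at least $4B$. Within distance $2$ of it, $\cC_1$ coincides with $\{u\ge0\}$. So $\mu(\cC_1\cap\{u\le\epsilon\})\ge c\epsilon$, and
\[
\Delta:=\nm{c_0e_1(u)\one_{\cC_1}}\ge c\epsilon^{3/2}\cS_n(At).
\]
The two models share a router, so they select the same fitted index $j(1)$. Hence $\cL_1(\overline G_n,G_0)+\cL_1(\overline G_n,G_1)\ge\Delta$. Integrating against the minimum of the two sample densities shows that one of the two risks is at least $\Delta/4$. This proves (b).

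The upper bound in (c) follows from (a). For the lower bound, take $\beta=0$, $\tau=t$ and $\omega_2=0$, and let the other $k-1$ router vectors be orthonormal. After centering, this router satisfies (A.2), and $\kappa_1=\|\omega_1-\omega_2\|=1$. So $t_1=t$, and (b) applies. \qed

\section{Proofs of other Results}

\subsection{Proofs of Corollaries~\ref{cor:cool} and \ref{cor:fixed}}\label{app:cor}

With $L=\frac12\log n$, definition \eqref{eq:S} reads
\[
\log\frac1{\cS_n(s)}=L\,\E\min\Big\{1,\frac{\lambda|Z|^p}{s^pL}\Big\}.
\]
The expectation is a positive decreasing function of $sL^{1/p}$ that tends to $0$ at infinity. One minus this expectation is of order $\min\{1,sL^{1/p}\}$, since the density of $Z$ is bounded and positive. With Theorem~\ref{thm:main}(c), this gives items 2--4 of Corollary~\ref{cor:cool}.

If $t$ is bounded away from $0$, the bound in Theorem~\ref{thm:main}(b) is at least a positive constant that does not depend on $n$. This gives necessity in item 1. It also gives Corollary~\ref{cor:fixed}, because the two models have width at most $m$ whenever $n\le\exp(cm^{2/3})$.

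If $t_n\to0$, then $\tau^*\le2Bt_n\to0$. On the event of Proposition~\ref{prop:reg}, Step 1 of Appendix~\ref{app:gate} applies to any sequence of true and fitted models. Every subsequence then has a further subsequence along which their routers and experts have common limits. The loss therefore tends to $0$ uniformly, by \eqref{eq:growth} and dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

For an affine function $\psi$ with $\|\nabla\psi\|\ge1/2$, and for $r>0$ and $q\ge0$,
\begin{equation}\label{eq:slab}
\E\Big[(1+\|X\|)^q\exp\Big(-\frac{|\psi(X)|}{r(1+\|X\|)}\Big)\Big]\le C_q\,r.
\end{equation}
Indeed, integrating first along $\nabla\psi$ shows that the shell $N-1\le\|x\|<N$ contributes at most $CrN^{q+d}e^{-(N-1)^2/2}$.

The proof of Proposition~\ref{prop:reg} applies to any subclass that contains $G_*$. So \eqref{eq:H} holds with $p=2$, and $\nm H\le n^{-1/2+o(1)}$ with probability at least $1-C/n$.

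Let $\Delta$ be the largest absolute coefficient of the affine functions $D_j$. By \eqref{eq:alt}, every cell contains a unit ball at bounded distance from the origin. Hence $\nm{\sum_j\one_{\cC_j}D_j}\ge c\Delta$. Also $|g_j-\one_{\cC_j}|\le\sum_{l\ne m}e^{-|\ell_{lm}|/\tau}$, so \eqref{eq:slab} gives
\[
c\Delta\le\nm H+C\sqrt\tau\,\Delta.
\]
For small $\tau$ the last term is absorbed, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:hmoe}}\label{app:hmoe}

\textbf{Step 1 - Lower bounds.} Apply the proof of Theorem~\ref{thm:main}(b) to two leaves with $\ell_{12}(x)=x_1$ and temperature $\tau_n$. Both models lie in $\mathcal H(\tau_n)$, so $\cR_n^H\ge(\log n)^{-C}\cS_n(A\tau_n)$. Both necessity claims follow as in Appendix~\ref{app:cor}.

\textbf{Step 2 - Propagation of smallness.} Let $V\subset\cX$ be a convex body, and let $W\subset V$ have volume at least $(1-\epsilon)|V|$. The Brudnyi--Ganzburg inequality \cite{bg} states that every polynomial $P$ of degree $m$ satisfies
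\[
\sup_V|P|\le T_m\Big(\frac{1+\epsilon^{1/d}}{1-\epsilon^{1/d}}\Big)\sup_W|P|,
\]
where $T_m(z)\le(z+\sqrt{z^2-1})^m$ is the Chebyshev polynomial.

Let $D$ be a difference of two experts. The functions $\sigma(z+b)/(1+|b|)$ are uniformly bounded and holomorphic in a fixed ellipse around $[-A\sqrt d,A\sqrt d]$. By Bernstein's approximation theorem, $D$ is within $Ce^{-cm}$ of a polynomial of degree $m$ on $\cX$. Choose $m=\lceil c^{-1}\log^+(1/\sup_W|D|)\rceil$. For $\epsilon$ at most a constant $\epsilon_1$, we get
\begin{equation}\label{eq:prop}
\sup_V|D|\le C\big(\sup_W|D|\big)^{1-b(\epsilon)},\qquad b(\epsilon)\le\tfrac12,\qquad \lim_{\epsilon\to0}b(\epsilon)=0.
\end{equation}

\textbf{Step 3 - A polynomial rate.} Suppose that $\tau_n\log n$ is bounded. Proposition~\ref{prop:reg} holds for $\mathcal H(\tau_n)$, as shown in Appendix~\ref{app:reg}, and we work on its event. Fix $\epsilon>0$. Constants in this step may depend on $\epsilon$ and on $\sup_n\tau_n\log n$.

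Suppose that a fitted leaf $j$ has $\mu(\cC_j\cap\cC_i^*)\ge\epsilon$, and put $D=\cE_j-\cE_i^*$. The intersection is convex and bounded, so it contains a ball of radius $c$ about some point $x_0$. On the concentric ball of half that radius, all score margins along both paths are at least $c/2$. Both leaves have weight at least $1-Ce^{-c/(2\tau_n)}$ there. So the $L^2$ norm of $D$ on this smaller ball is at most $n^{-c'}$ for some $c'>0$.

The nested sets $V_l=x_0+(1-\epsilon_1)^{l/d}(\cX-x_0)$ lie in that ball from some bounded index $l_0$ on. By Markov's inequality, $|D|\le Cn^{-c'}$ on all but a fraction $\epsilon_1$ of $V_{l_0}$. Applying \eqref{eq:prop} $l_0+1$ times gives $\sup_\cX|D|\le Cn^{-c''}$. The leaf $j(i)$ has overlap at least $\gamma/K$, so the choice $\epsilon=\gamma/K$ proves the polynomial rate.

\textbf{Step 4 - A nearly parametric rate.} Suppose that $\tau_n\log n\to0$, and fix a small $\epsilon>0$. The fitted experts are $\gamma$ apart. By Step 3, for large $n$ only the leaf $j=j(i)$ overlaps $\cC_i^*$ in mass $\epsilon$ or more. So $\mu(\cC_i^*\setminus\cC_j)\le K\epsilon$.

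Remove from $\cC_i^*\cap\cC_j$ the points at which two sibling scores of either model differ by at most $\epsilon$. This removes mass at most $C\epsilon$. On the remaining set both leaves have weight at least $1-1/n$, so $D$ has $L^2$ norm at most $n^{-1/2+o(1)}$ there. By Markov's inequality, $|D|\le n^{-1/2+o(1)}$ on all but a fraction $C\epsilon$ of $\cC_i^*$. Now \eqref{eq:prop} gives $\cL_i\le n^{-(1-b(C\epsilon))/2+o(1)}$, and $\epsilon$ is arbitrary. \qed

\section{Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

The argument covers $\cG$, its subclasses and $\mathcal H(\tau_n)$. Let $R=C\sqrt{\log n}$ and $\mathcal B=\{\|x\|\le R\}$, with $C$ so large that $\mathbb P(X\notin\mathcal B\text{ or }|\varepsilon|>R)\le n^{-4}$. Condition on the event that all inputs lie in $\mathcal B$ and all noise variables lie in $[-R,R]$. The sample remains i.i.d., with centered noise and input law $\mu_R=\mu(\cdot\mid\mathcal B)$. By \eqref{eq:growth}, it suffices to bound the error in $L^2(\mu_R)$.

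\textbf{Step 1 - A finite partition of the class.} By \eqref{eq:growth}, the experts are holomorphic and bounded by $CR$ within a fixed complex distance of $\mathcal B$. Cover $\mathcal B$ by $O(R^d)$ small cubes. On each cube, record the Taylor polynomial of degree $C\log n$, with its coefficients rounded to multiples of $n^{-2}$. This determines an expert within $1/n$ on $\mathcal B$. Record also the tree, and the score coefficients and the temperature to precision $n^{-8}$. This splits the class into $N$ pieces, with $\log N\le(\log n)^C$.

Choose a representative $G_l$ in each piece. Let $W_l$ be the set on which two competing scores of $G_l$ differ by at most $1/n$. Then $\mu_R(W_l)\le C/n$. For every $G$ in piece $l$,
\begin{equation}\label{eq:br}
|f_G-f_{G_l}|\le C/n+CR\,\one_{W_l}\qquad\text{on }\mathcal B.
\end{equation}
Indeed, if $\tau_l\ge n^{-2}$, the scaled scores of the two models differ by $O(Rn^{-4})$. If $\tau_l<n^{-2}$, then outside $W_l$ both gates are within $Ce^{-n/4}$ of the same one-hot vector.

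\textbf{Step 2 - Concentration.} Let $V_G=(Y-f_G(X))^2-(Y-f_{G_*}(X))^2$, with sample mean $\overline V_G$. Then $|V_G|\le CR^2$, $\E V_G=\|f_G-f_{G_*}\|_{L^2(\mu_R)}^2$ and $\E V_G^2\le CR^2\E V_G$. By Bernstein's inequality and a union bound, the following hold for all $l$ with probability at least $1-C/n$: the set $W_l$ contains at most $C\log(nN)$ sample points, and
\[
\E V_{G_l}\le2\overline V_{G_l}+CR^2\log(nN)/n.
\]
Let $l$ be the piece of $\widehat G_n$. Since $\overline V_{\widehat G_n}\le1/n$, \eqref{eq:br} gives $\overline V_{G_l}\le(\log n)^C/n$. Hence $\E V_{G_l}\le(\log n)^C/n$. A second use of \eqref{eq:br} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:gate}}\label{app:gate}

\textbf{Proof overview.} Suppose that the claim fails. Then there is a sequence of triples $(G,G',\delta)$ with $\tau\to0$ and $\delta\to0$, whose $m$th member violates the conclusion with $C=m$. We suppress the index $m$, pass to subsequences freely, and show that the conclusion eventually holds with a fixed $C$. Constants in this proof may depend on the sequence. Put $L=\log(1/\delta)$.

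The main step compares the two models at a complex zero of the softmax denominator. This zero lies within $O(\tau)$ of the real inputs, so little accuracy is lost in reaching it.

\textbf{Step 1 - Identify the limits.} By \eqref{eq:growth} and Montel's theorem, we may assume that $k,k'$ are constant, that both routers and $\tau'$ converge, and that all experts converge locally uniformly on $\{A\|\im x\|<1\}$. Assumptions (A.2) and (A.3) pass to the limits. Denote the limits for $G$ by $\ell^\circ$ and $\cE_i^\circ$. Then $f_G\to f^\circ=\sum_i\one_{\cC_i^\circ}\cE_i^\circ$ almost everywhere. By Fatou's lemma, $f_{G'}$ has the same limit almost everywhere.

By affine independence, any two limiting cells share a facet, which spans the hyperplane $H_{ij}=\{\ell_{ij}^\circ=0\}$. By (A.3) and analyticity, $\cE_i^\circ\ne\cE_j^\circ$ on a dense open subset of $H_{ij}$. So the cell boundaries are exactly the points near which $f^\circ$ has no continuous version. This forces $\tau'\to0$, and the same description then holds for the limit of $G'$. Hence $k=k'$ and, after relabeling, the limiting cells agree. By analyticity, so do the limiting experts.

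We use the following rigidity fact.

\emph{(R) If affine functions $\dot\ell_i$ sum to zero and $\dot\ell_{ij}$ vanishes on $H_{ij}$ for all $i\ne j$, then $\dot\ell=b\ell^\circ$ for some $b\in\R$.}

Indeed, $\dot\ell_{ij}=b_{ij}\ell_{ij}^\circ$. For distinct $i,j,l$, the identity $\dot\ell_{ij}+\dot\ell_{jl}=\dot\ell_{il}$ and the linear independence of $\ell_{ij}^\circ,\ell_{jl}^\circ$ give $b_{ij}=b_{jl}=b_{il}$.

Applied to $\lim\ell'$, (R) and the normalization in (A.2) give $\ell'\to\ell^\circ$. The normalization has one more consequence.

\emph{(R$'$) If the $\dot\ell$ in (R) is the limit of $(\ell'-\ell)/r$ for some sequence $r\to0$, then $\dot\ell=0$.}

Indeed, $\ell'=(1+br)\ell+o(r)$. Comparing the minimal distances between router vectors gives $1=1+br+o(r)$, so $b=0$.

For each pair $i\ne j$, fix a small closed ball $\Pi$ of $H_{ij}$, inside the relative interior of the facet, on which $\cE_i^\circ\ne\cE_j^\circ$. When $d=1$, $\Pi$ is a point with counting measure. For $y\in\Pi$ and $z\in\mathbb C$, let $x(y,z)$ be the point of the complex line through $y$ normal to $H_{ij}$ at which $\ell_{ij}=z$. Then $x(y,0)\to y$ uniformly, and $c\le\|\partial_zx\|\le2$. For real $z$, the Jacobian of this parametrization is $\|\partial_zx\|$.

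\textbf{Step 2 - Match the transition layers.} Let $r=\tau+\tau'+\|\ell'-\ell\|$, so that $r\to0$. We have
\[
|g_i-g_i'|\le C\sum_{l\ne m}\exp\Big(-\frac{|\ell_{lm}(x)|}{2r(1+\|x\|)}\Big).
\]
This is trivial if some $|\ell_{lm}(x)|\le4r(1+\|x\|)$. Otherwise both routers have the same winner, with margin at least $\frac12\min_{l\ne m}|\ell_{lm}(x)|$, and the bound follows. If $r=O(\delta^2)$ along a subsequence, both conclusions now follow from \eqref{eq:slab}.

So assume that $\delta^2/r\to0$. Let $\tau/r\to a$, $\tau'/r\to a'$ and $(\ell'-\ell)/r\to\dot\ell$, so that $a+a'+\|\dot\ell\|=1$. At $x(y,ru)$, for almost every $y\in\Pi$ and $u\in\R$,
\[
f_G-f_{G'}\to(\cE_i^\circ-\cE_j^\circ)(y)\Big[\sg\Big(\frac ua\Big)-\sg\Big(\frac{u+\dot\ell_{ij}(y)}{a'}\Big)\Big],
\]
where $\sg(\cdot/0)$ is the unit step function. On bounded sets of $(y,u)$, the squared $L^2$ norm of the left side is $O(\delta^2/r)$. By Fatou's lemma, the limit vanishes. Hence $a=a'$, and $\dot\ell_{ij}=0$ on $\Pi$ and thus on $H_{ij}$. By (R$'$), $\dot\ell=0$, so $a=a'=1/2$. We have shown that
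\[
\eta:=\big(\|\ell'-\ell\|+|\tau'-\tau|\big)/\tau\to0.
\]

\textbf{Step 3 - Evaluate at a complex pole.} We may assume that $\eta>0$. Take new limits $(\ell'-\ell)/(\tau\eta)\to\dot\ell$ and $(\tau'-\tau)/(\tau\eta)\to\dot\tau$, with $\|\dot\ell\|+|\dot\tau|=1$. By (R$'$), there is a pair $i\ne j$ for which $\dot\ell_{ij}(y)-\ii\pi\dot\tau$ is not identically zero on $\Pi$. Shrink $\Pi$ so that this quantity is bounded away from zero.

For $y\in\Pi$ and $u\in\mathbb C$, put $x=x(y,\tau u)$ and
\[
z_l=\ell_{li}(x)/\tau,\qquad Q=\sum_le^{z_l},\qquad P=\sum_le^{z_l}\cE_l(x).
\]
Define $z_l',Q',P'$ from $G'$ at the same point $x$. Let
\[
N_y(u)=PQ'-P'Q,\qquad\text{so that }N_y=QQ'(f_G-f_{G'})\text{ for real }u.
\]
We have $z_i=z_i'=0$ and $z_j=-u$. For the other indices, $\re z_l$ and $\re z_l'$ are at most $-c/\tau+C|u|$. Moreover,
\[
z_l'-z_l=\frac{(\ell_{li}'-\ell_{li})(x)}{\tau'}-\frac{\tau'-\tau}{\tau'}z_l.
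\]
The following limits are uniform over $y\in\Pi$ and bounded $u$. First, $(z_j'-z_j)/\eta\to-\dot\ell_{ij}(y)+\dot\tau u$. Second, for $l\notin\{i,j\}$,
\[
|e^{z_l'}-e^{z_l}|\le C(\eta/\tau)e^{-c/\tau}=o(\eta).
\]
Third, $Q\to1+e^{-u}$. By Rouch\'e's theorem, $Q$ has a zero $u_y\to\ii\pi$. At this zero,
\[
Q'/\eta=(Q'-Q)/\eta\to\dot\ell_{ij}(y)-\ii\pi\dot\tau,\qquad P\to\cE_i^\circ(y)-\cE_j^\circ(y).
\]
Therefore
\begin{equation}\label{eq:pole}
|N_y(u_y)|\ge c\eta\qquad\text{for all }y\in\Pi.
\end{equation}

\textbf{Step 4 - Continue from the real line.} For real $u$, let $\Psi_y(u)=|f_G-f_{G'}|(x)\,e^{-\|x\|^2/4}$. Then $\int_\Pi\int_\R\Psi_y^2\,du\,dy\le C\delta^2/\tau$. Choose $y\in\Pi$ with $\|\Psi_y\|_2\le J:=C\delta/\sqrt\tau$, and note that $J\ge e^{-L}$. Set
\[
\widetilde N(u)=N_y(u)e^{-x^\top x/4},\qquad T=\min\Big\{L,\frac{L^{1-1/p}}{2A\tau}\Big\}\to\infty.
\]
All $z_l,z_l'$ are affine in $u$, with bounded slopes and with real intercepts that are bounded above. So $|e^{z_l}|,|e^{z_l'}|\le e^{C(1+|u|)}$. For real $u$, this gives $|\widetilde N|\le e^{C(1+|u|)}\Psi_y$. For $|u|\le T$ we have $A\|\im x\|\le L^{1-1/p}$. So \eqref{eq:growth} shows that $\widetilde N$ is holomorphic on this disc, with $|\widetilde N|\le e^{CL}$.

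Consider the harmonic measure of the upper half-disc of radius $T$, seen from $u_y$. On the diameter, its density is at most the Poisson kernel of the half-plane, hence at most $C/(1+u^2)$. The arc has mass at most $C/T$. Subharmonicity and the inequality $\log s\le s$ give
\[
\log\frac{|\widetilde N(u_y)|}J\le C\int_{-T}^T\frac{1+|u|+\Psi_y(u)/J}{1+u^2}\,du+\frac{CL}T\le C\log L+C\tau L^{1/p}.
\]
The factor $e^{-x^\top x/4}$ is bounded away from zero at $u_y$. With \eqref{eq:pole}, this yields $\eta\le\bar\delta/\sqrt\tau$ for a fixed $C$, which is the first conclusion.

\textbf{Step 5 - Bound the gate weights.} Move linearly from $(\ell,\tau)$ to $(\ell',\tau')$. Along this path, write $z_{il}$ for the current value of $\ell_{il}(x)/\tau$, with $x$ real. The derivative of $g_i$ along the path is $\sum_{l\ne i}g_ig_l\,\dot z_{il}$. Here $g_ig_l\le e^{-|z_{il}|}$ and $|\dot z_{il}|\le C\eta(1+\|x\|+|z_{il}|)$. The derivative is therefore at most
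\[
C\eta(1+\|x\|)\sum_{l\ne i}e^{-|z_{il}|/2}
\]
in absolute value. By \eqref{eq:slab} and Minkowski's inequality,
\[
\nm{(1+\|x\|)(g_i'-g_i)}\le C\eta\sqrt\tau\le C\bar\delta.
\]
After enlarging the constant in $\bar\delta$, both conclusions hold with a fixed $C$. This contradicts the choice of the sequence. \qed

\end{document}
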